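# A Short Convergence Proof for the Distributed Saddle Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Saddle Point Algorithm (DiSPA) of Yu, Liu and Pan solves regularized empirical risk minimization in $O(\kappa\log(1/\epsilon))$ communication rounds, where $\kappa$ is the condition number. We give a short, self-contained proof of their theorem, with the same rate and prefactor, for inexact and randomized local solvers. After a change of variables, one round is a proximal step on the primal-dual gap with a linear perturbation, and nonexpansiveness bounds that perturbation. The proof needs neither their assumption of local contraction nor their bound on the primal iterates. Their accuracy assumption leaves two constants unspecified. We give explicit values and show that neither constant can be arbitrary. We also prove their accelerated rate directly, without the Catalyst convergence theorem.

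## 1 INTRODUCTION

When training data are spread over many machines, the cost of learning is often measured in communication rounds. We consider regularized *empirical risk minimization*,

$$\min_{x\in\mathbb R^d}\ \mathcal P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\tag{1}$$

where each $\phi_i$ is convex and $(1/\gamma)$-smooth, and $g$ is $\lambda$-strongly convex. The indices are partitioned into sets $\mathcal P_1,\dots,\mathcal P_K$, one for each machine. All norms are Euclidean. We write $A=[a_1,\dots,a_n]$, $R=\max_i\|a_i\|$ and $\kappa=R^2/(\lambda\gamma)$.

### 1.1 COMMUNICATION-EFFICIENT PRIMAL-DUAL OPTIMIZATION

Methods such as CoCoA (Jaggi et al., 2014) save communication by giving each machine a piece of the dual problem. In DiSPA (Yu et al., 2017), each machine receives a saddle point problem instead, and a central node updates the primal variable. The main convergence theorem of Yu et al. states that $(1+4\kappa)\log(C/\epsilon)$ rounds suffice. Their second theorem improves this to $\tilde O(\sqrt\kappa\log(1/\epsilon))$ through Catalyst (Lin et al., 2015).

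Any proof faces two difficulties. The machines work with $K$ primal points that differ from the central one, and they solve their problems only approximately.

### 1.2 OUR APPROACH

Our proof rests on three observations.

1. With the origin at the saddle point, the objective is $U(u)-V(v)+\langle u,Bv\rangle$ and the gap is $U+V$. The central and local problems together form one proximal step on $U+V$ with a linear perturbation.
2. All $K+1$ primal points are values of the same Lipschitz map. One estimate therefore covers both the disagreement between machines and the effect of inexactness on the central point.
3. The central step is exact for the dual vector that the machines actually return. If it is analyzed at that vector, every remaining error involves only dual variables.

The whole proof of the main theorem consists of the change of variables in Sections 2 and 3 and the three estimates in Appendix A.

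### 1.3 OTHER RELATED WORK

The algorithm, the potential $\Delta$ and the plan of comparing local solutions with the central update are due to Yu et al. (2017). Their proofs are in an appendix that was not available to us. We therefore make no line-by-line comparison, and individual steps may coincide. We know of no other proof of their theorem.

Adding strong convexity inequalities for the primal and dual steps is standard (Chambolle and Pock, 2011, Zhang and Xiao, 2015), as is centering at the solution. The proximal point view of primal-dual methods was developed by He and Yuan (2012). Lu and Yang (2023) used it for very short proofs of ergodic $O(1/T)$ rates, and Wu and Wang (2025) applied it to distributed ADMM variants. These analyses do not cover DiSPA. Absorbing an error proportional to the step length is familiar from Solodov and Svaiter (1999).

For acceleration we use the classical energy of Nesterov's method, in the proximal setting of Güler (1992). See d'Aspremont et al. (2021) for potential-based analyses of Catalyst.

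## 2 PRELIMINARIES

We have $\mathcal P(x)=\max_y f(x,y)$, where

$$f(x,y)=\frac1n\langle x,Ay\rangle-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+g(x).$$

Each conjugate $\phi_i^*$ is $\gamma$-strongly convex, and $f$ has a unique saddle point $(x^\star,y^\star)$, with value $f^\star$. Given step sizes $\tau,\sigma>0$, put

$$u=\frac{x-x^\star}{\sqrt\tau},\qquad v=2R\sqrt{\frac\tau n}\,(y-y^\star),\qquad B=\frac{A}{2R\sqrt n},\tag{2}$$

$$\mu=\tau\lambda,\qquad \nu=\frac{\gamma}{4R^2\tau},\qquad \omega=\frac{K}{4R^2\tau\sigma}.$$

The columns $b_i$ of $B$ satisfy $\|B\|^2\le\sum_i\|b_i\|^2\le\frac14$.

Define $U(u)=f(x,y^\star)-f^\star$ and $V(v)=f^\star-f(x^\star,y)$. Since the coupling is bilinear,

$$f(x,y)-f^\star=U(u)-V(v)+\langle u,Bv\rangle .$$

Both $U$ and $V$ attain their minimum value $0$ at the origin. The function $U$ is $\mu$-strongly convex, while $V$ is $\nu$-strongly convex and separable over coordinates. The *gap* is

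$$G(u,v)=f(x,y^\star)-f(x^\star,y)=U(u)+V(v).$$

We use two textbook facts about a closed proper convex function $h$.

* **Quadratic growth.** If $h$ is $m$-strongly convex with minimizer $\bar z$, then $h(\bar z)+\frac m2\|z-\bar z\|^2\le h(z)$ for all $z$.
* **Nonexpansiveness** (Moreau, 1965). The map $\operatorname{prox}_h(z)=\arg\min_{z'}\{h(z')+\frac12\|z'-z\|^2\}$ is 1-Lipschitz.

## 3 DISTRIBUTED SADDLE-POINT FRAMEWORK

We recall round $t$ of DiSPA and express it in the coordinates (2). The old iterate $(x^{(t-1)},y^{(t-1)})$ becomes $(u,v)$, and the new one becomes $(u^+,v^+)$. Dual iterates are taken in the domain of $V$.

### 3.1 LOCAL SUBPROBLEMS

Up to an additive constant, the problem of machine $k$ is

$$\min_x\max_y\ f(x,y)+\frac{\|x-x^{(t-1)}\|^2}{2\tau}-\frac{K\|y-y^{(t-1)}\|^2}{2\sigma n},$$

with $y_i$ fixed at $y_i^{(t-1)}$ for $i\notin\mathcal P_k$. Let $\hat x_k$ and the block $\hat y_{[k]}$ be its exact solution. The machine returns an approximation $y^{(t)}_{[k]}$ of that block. Joining the blocks gives vectors $\hat y$ and $y^{(t)}$.

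Write $\hat u_k,\hat v$ for $\hat x_k,\hat y$ in the new coordinates. Let $\tilde v_k$ equal $\hat v$ on $\mathcal P_k$ and $v$ elsewhere. Define $w\in\mathbb R^n$ by $w_i=\langle b_i,\hat u_k\rangle$ for $i\in\mathcal P_k$. The primal and dual optimality conditions of the local problems are

$$\hat u_k=\operatorname{prox}_U(u-B\tilde v_k),\qquad \hat v=\arg\min_{v'}\Big\{V(v')-\langle w,v'\rangle+\frac\omega2\|v'-v\|^2\Big\}.\tag{3}$$

The second formula joins the $K$ dual conditions, using the separability of $V$.

### 3.2 CENTRAL PROBLEM

The central node takes $x^{(t)}$ to be the minimizer of $f(x,y^{(t)})+\|x-x^{(t-1)}\|^2/(2\tau)$. Thus

$$u^+=\arg\min_{u'}\Big\{U(u')+\langle u',Bv^+\rangle+\frac12\|u'-u\|^2\Big\}=\operatorname{prox}_U(u-Bv^+).\tag{4}$$

## 4 CONVERGENCE ANALYSIS

We list the assumptions of Yu et al. (2017) with their original numbers. Let $G^{(t)}$ be the gap after round $t$. Put

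$$\delta_k(y_{[k]})=f(\hat x_k,\hat y_{[k]})-f(\hat x_k,y_{[k]}),$$

where the terms of $f$ with $i\notin\mathcal P_k$ cancel.

**Assumption 1.** *Every $\phi_i$ is convex and $(1/\gamma)$-smooth.*

**Assumption 2.** *The regularizer $g$ is $\lambda$-strongly convex.*

**Assumption 3.** *All iterates satisfy $\|x^{(t)}-x^\star\|\le\Omega_x$ and $\|y^{(t)}-y^\star\|\le\Omega_y$.*

**Assumption 4.** *In expectation, passing from $y^{(t-1)}_{[k]}$ to $y^{(t)}_{[k]}$ contracts both $\delta_k$ and the distance to $\hat y_{[k]}$ by fixed factors less than one.*

**Assumption 5.** *For constants $M=c'\Omega_x+c''\Omega_y$ and $\Theta\in(0,1)$, every round satisfies $\mathbb E[\blacktriangle]\le\Theta\,G^{(t-1)}$ given the past, where*

$$\blacktriangle=\sum_{k=1}^K\delta_k\big(y^{(t)}_{[k]}\big)+\frac Mn\|y^{(t)}-\hat y\|.$$

Our proofs use neither Assumption 4 nor the bound $\Omega_x$. Define

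$$\bar\omega=\omega+\nu-\frac1{2\omega},\qquad \rho=\max\Big\{\frac1{1+\mu},\frac{\omega}{\bar\omega}\Big\},\qquad \Delta=G(u,v)+\frac{1+\mu}2\|u\|^2+\frac{\bar\omega}2\|v\|^2,$$

and let $\Delta^{(t)}$ be the value of $\Delta$ after round $t$.

The main text of Yu et al. gives no values for $c',c''>0$. It uses the symbol $\Theta$ both in Assumption 5 and for the contraction factor of its Lemma 1. **Throughout, we take Assumption 5 with**

$$M\ge(K/\sigma+\gamma)\,\Omega_y,\qquad \Theta\le\rho.\tag{5}$$

For instance, any $c'\ge0$ and $c''\ge K/\sigma+\gamma$ will do. Section 6 shows that the theorem is false if either $M$ or $\Theta$ is left arbitrary.

**Lemma 1.** *Let Assumptions 1, 2, 5 and the dual bound in Assumption 3 hold, and let $2\omega\nu>1$. Then $\rho<1$, and for all $t\ge1$,*

$$\mathbb E[\Delta^{(t)}]\le\rho\,\mathbb E[\Delta^{(t-1)}].$$

The case $\tau\sigma=1/(4R^2)$ is Lemma 1 of Yu et al. There $\omega=K$ and $\nu=\sigma\gamma$, the condition reads $\sigma>1/(2K\gamma)$, the factor $\rho$ is theirs, and

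$$\Delta^{(t)}=G^{(t)}+\frac{1+\tau\lambda}{2\tau}\|x^{(t)}-x^\star\|^2+\frac{2K^2+2K\sigma\gamma-1}{4\sigma nK}\|y^{(t)}-y^\star\|^2 .$$

**Theorem 1** (Yu et al., 2017). *Under the assumptions of Lemma 1, let $\tau=\gamma/(4R^2)$, $\sigma=1/\gamma$ and $K\le\kappa$. Then $\mathbb E\|x^{(T)}-x^\star\|^2\le\epsilon$ whenever*

$$T\ge(1+4\kappa)\log\frac C\epsilon,\qquad C=\frac{\Delta^{(0)}}{\frac\lambda2(1+4\kappa)}.$$

Both proofs are in Appendix A.

## 5 EXTENSION TO ACCELERATED DISPA

Suppose that $\vartheta=4R^2/\gamma-\lambda>0$, and put $\alpha=\sqrt{\lambda/(\lambda+\vartheta)}=1/(2\sqrt\kappa)$. With the initialization $\alpha_0=\alpha$ of Yu et al., the momentum in their accelerated method A-DiSPA is constant.

The method starts with $z^{(0)}=x^{(0)}$. Stage $t+1$ runs $T_s$ rounds of DiSPA from $(x^{(t)},y^{(t)})$ on the objective $f(x,y)+\frac\vartheta2\|x-z^{(t)}\|^2$. It calls the result $(x^{(t+1)},y^{(t+1)})$ and sets

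$$z^{(t+1)}=x^{(t+1)}+\frac{1-\alpha}{1+\alpha}\big(x^{(t+1)}-x^{(t)}\big).$$

For these inner problems, the factor in Lemma 1 is $\rho_0=\max\{\nu/(1+\nu),\,\omega/\bar\omega\}$. It does not depend on $\lambda$.

**Theorem 2** (Yu et al., 2017, with explicit constants). *Suppose that each call of DiSPA satisfies the assumptions of Lemma 1 for its own objective. Let*

$$T_s=\Big\lceil\frac1{1-\rho_0}\log\frac{10^5}{(1-\rho_0)\alpha^5}\Big\rceil,\qquad C_0=2\big(\mathcal P(x^{(0)})-\mathcal P(x^\star)\big)+G^{(0)}.$$

*Then $\mathbb E[\mathcal P(x^{(T)})]-\mathcal P(x^\star)\le\epsilon$ after any $T\ge16\sqrt\kappa\log(C_0/\epsilon)$ stages.*

The proof is in Appendix B. For fixed $\rho_0$, we get $T_s=\tilde O(1)$ and $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds in total.

With the step sizes of Theorem 1, $1/(1-\rho_0)\le2K+1$. The hidden constant then depends on $K$, as does the contraction factor in the original lemma. Our Lemma 1 also allows $\tau=\gamma/(4R^2)$ and $\sigma=K/\gamma$. This gives $\rho_0=2/3$ and a bound independent of $K$.

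## 6 EXAMPLES

We show that Theorem 1 needs conditions of the form (5). In both examples $R=\gamma=\sigma=1$, $\tau=1/4$, and the saddle point is the origin. The solvers return $y^{(t)}=(1-\eta)y^{(t-1)}+\eta\hat y$ for some $\eta\in(0,1)$. By convexity of $\delta_k$, this satisfies Assumption 4 with both factors equal to $1-\eta$.

### 6.1 THE CONSTANT $M$

Let $c'+c''\le K/2-2$. Take $n=d=K$, $A=I$, $\mathcal P_k=\{k\}$, $\phi_i(z)=z^2/2$ and $g(x)=\|x\|^2/(2K)$. Then $\kappa=K$, and we set $\Theta=\rho=4K/(4K+1)$. Start at $x^{(0)}=-\mathbf 1$ and $y^{(0)}=\mathbf 1$, where the gap is $1$.

In the limiting case $\eta=0$, the iterates never move and $\Omega_x=\Omega_y=\sqrt K$. The local optimality conditions give

$$\hat y_k=1-h,\qquad (\hat x_k)_k=-1+\frac h{4K+1},\qquad h=\frac2{K+1+1/(4K+1)} .$$

Hence $\sum_k\delta_k<2h$ and $\blacktriangle<(2+c'+c'')h<K/(K+1)<\Theta$.

Now fix $T$. By continuity, Assumption 5 holds with these $c',c''$ in all $T$ rounds when $\eta>0$ is small. Yet $\|x^{(T)}\|^2\to K$ as $\eta\to0$, so the conclusion of Theorem 1 fails for $\epsilon=K/2$. Condition (5) asks here for $c''\ge K+1$, which is thus optimal up to a factor tending to $2$.

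### 6.2 THE CONSTANT $\Theta$

Fix any $M$, and let $\exp(-1/10)<\theta<\Theta<1$. Take $n=d=K=a_1=1$, $g(x)=x^2/2$ and $\phi_1^*(y)=S|y|+y^2/2$ with $S\ge1$. Start at $(0,1)$ and use $\eta=1-\theta$.

By induction, every round has $\hat y=0$, $y^{(t)}=\theta^t$ and

$$x^{(t)}=(4x^{(t-1)}-\theta^t)/5\in[-1,-\theta^t/5].$$

We have $\blacktriangle\le(S+M+2)\theta^t$ and $G^{(t-1)}\ge S\theta^{t-1}$, so Assumption 5 holds with this $\Theta$ for large $S$. However, $|x^{(T)}|^2\ge\theta^{2T}/25$, which eventually exceeds the bound $C\exp(-T/5)$ of Theorem 1.

## 7 CONCLUSION

The linear rate of DiSPA follows from quadratic growth and nonexpansiveness once a round is read as a proximal step on the gap. The argument uses fewer hypotheses than the original statement and makes the required local accuracy explicit. It also allows more step sizes, including a choice for which the accelerated bound does not depend on the number of machines.

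## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** The condition $2\omega\nu>1$ says that $\bar\omega>\omega$, so $\rho<1$. Put $\ell=\|\hat v-v\|$, $e=\|v^+-\hat v\|$ and

$$\delta=\sum_k\delta_k\big(y^{(t)}_{[k]}\big)=V(v^+)-V(\hat v)-\langle w,v^+-\hat v\rangle .$$

Apply quadratic growth to the minimizations defining $\hat v$ in (3) and $u^+$ in (4), comparing each with the origin. Add the results and discard $\frac12\|u^+-u\|^2$:

$$G^{(t)}+\frac{1+\mu}2\|u^+\|^2+\frac{\omega+\nu}2\|\hat v\|^2+\frac\omega2\ell^2\ \le\ \frac12\|u\|^2+\frac\omega2\|v\|^2+\delta+\langle w-B^\top u^+,v^+\rangle.\tag{6}$$

By (3), (4) and nonexpansiveness, $\|\hat u_k-u^+\|\le\frac12\|\tilde v_k-v^+\|\le\frac12(\ell+e)$ for every $k$. The entries of $w-B^\top u^+$ are $\langle b_i,\hat u_k-u^+\rangle$, and $\sum_i\|b_i\|^2\le\frac14$. Therefore

$$\langle w-B^\top u^+,v^+\rangle\le\frac14(\ell+e)\|v^+\|\le\frac\omega2(\ell^2+e^2)+\frac1{4\omega}\|v^+\|^2.\tag{7}$$

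Next, $\|\hat v\|^2\ge(\|v^+\|-e)^2$ gives

$$\frac{\omega+\nu}2\|\hat v\|^2\ge\frac{\omega+\nu}2\|v^+\|^2+\frac\omega2e^2-(\omega+\nu)\|v^+\|e.\tag{8}$$

By (2), Assumption 3 and (5),

$$(\omega+\nu)\|v^+\|e=\frac{K/\sigma+\gamma}{n}\|y^{(t)}-y^\star\|\,\|y^{(t)}-\hat y\|\le\blacktriangle-\delta .$$

Insert (7) and (8) into (6). The terms in $\ell^2$ and $e^2$ cancel, leaving

$$\Delta^{(t)}\le\frac12\|u\|^2+\frac\omega2\|v\|^2+\blacktriangle\le\rho\big(\Delta^{(t-1)}-G^{(t-1)}\big)+\blacktriangle .$$

Take expectations and use $\mathbb E[\blacktriangle]\le\rho\,\mathbb E[G^{(t-1)}]$. ∎

**Proof of Theorem 1.** Here $\mu=1/(4\kappa)$, $\nu=1$ and $\omega=K$. Thus $\bar\omega/\omega\ge1+1/(2K)\ge1+\mu$, and $\rho=1-1/(1+4\kappa)$. Since $(1+\mu)/(2\tau)=\frac\lambda2(1+4\kappa)$, Lemma 1 gives

$$\mathbb E\|x^{(T)}-x^\star\|^2\le C\rho^T\le C\exp\Big(-\frac T{1+4\kappa}\Big)\le\epsilon.\qquad∎$$

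## APPENDIX B: PROOF OF THEOREM 2

In Lemma 1, both $(1+\mu)/\mu$ and $\bar\omega/\nu$ are at most $1/(1-\rho)$. Quadratic growth then gives $G\le\Delta\le2G/(1-\rho)$. Hence each call of DiSPA multiplies the expected gap of its own objective by at most

$$\frac{2\rho_0^{T_s}}{1-\rho_0}\le\frac{\alpha^5}{50000}.\tag{9}$$

Gaps do not depend on coordinates. From now on we use (2) with $\tau=\gamma/(4R^2)$, whatever the inner step sizes are. Then $\mu=\alpha^2<1$ and $\nu=1$. The function $F(u)=\mathcal P(x)-\mathcal P(x^\star)$ is $\alpha^2$-strongly convex, with minimum $F(0)=0$.

Let $(u_t,v_t)$ be the output of stage $t$, with $u_{-1}=u_0$. Put

$$m_t=u_t-(1-\alpha)u_{t-1},\qquad E_t=F(u_t)+\tfrac12\|m_t\|^2,\qquad G_t=G(u_t,v_t).$$

The center of stage $t+1$ is $z=(u_t+m_t)/(1+\alpha)$. In particular,

$$\|u_t\|^2\le2E_t/\alpha^2,\qquad \|z\|^2\le4E_t/\alpha^2,\qquad \|v_t\|^2\le2G_t.\tag{10}$$

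The objective of that stage is

$$\bar f(u,v)=U(u)-V(v)+\langle u,Bv\rangle+\tfrac{1-\alpha^2}2\|u-z\|^2 .$$

It is 1-strongly convex in $u$ and 1-strongly concave in $v$. Let $(p,r)$ be its saddle point and $\bar F=\max_v\bar f(\cdot,v)$. Its gap satisfies

$$\bar G(u,v)=\bar f(u,r)-\bar f(p,v)\ge\tfrac12\|u-p\|^2+\tfrac12\|v-r\|^2.\tag{11}$$

Write $D=\bar G(u_{t+1},v_{t+1})$.

**The outer step.** We have $z-(1-\alpha)u_t=\frac1{1+\alpha}m_t+\frac\alpha{1+\alpha}(\alpha u_t)$. Strong convexity of $F$ and convexity of $\|\cdot\|^2$ give

$$\bar F((1-\alpha)u_t)\le(1-\alpha)\Big(F(u_t)-\frac{\alpha^3}2\|u_t\|^2\Big)+\frac{1-\alpha}2\big(\|m_t\|^2+\alpha^3\|u_t\|^2\big)=(1-\alpha)E_t .$$

By quadratic growth,

$$\bar F(p)+\tfrac12\|p-(1-\alpha)u_t\|^2\le(1-\alpha)E_t.\tag{12}$$

For all $u$ and $v$,

$$\bar f(u,v)-\bar f(u,r)\le-\tfrac12\|v-r\|^2+\langle u-p,B(v-r)\rangle\le\tfrac18\|u-p\|^2 .$$

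Also $\bar f(u_{t+1},r)\le\bar F(p)+D$. With (11), these give $F(u_{t+1})\le\bar F(u_{t+1})\le\bar F(p)+\frac54D$. Young's inequality and (11) give

$$\tfrac12\|m_{t+1}\|^2\le\tfrac12(1+\tfrac\alpha2)\|p-(1-\alpha)u_t\|^2+(1+\tfrac2\alpha)D .$$

Adding these two bounds, and using (12) and $\bar F(p)\ge0$, we obtain

$$E_{t+1}\le(1-\alpha/2)E_t+5D/\alpha.\tag{13}$$

**The warm start.** By definition,

$$\bar G(u,v)-G(u,v)=-G(p,r)+\langle u,Br\rangle-\langle p,Bv\rangle+\tfrac{1-\alpha^2}2\big(\|u-z\|^2-\|p-z\|^2\big).$$

At $(u,v)=(0,0)$, this identity and (11) yield $2G(p,r)+\|p\|^2+\|r\|^2\le\|z\|^2$. Bounding the identity term by term then gives

$$|\bar G(u,v)-G(u,v)|\le3\big(\|u\|^2+\|v\|^2+\|z\|^2\big).$$

Apply this at both ends of the stage. Using (10) and $\|u_{t+1}\|^2+\|v_{t+1}\|^2\le4D+2\|z\|^2$, we get

$$\bar G(u_t,v_t)\le7G_t+18E_t/\alpha^2,\qquad G_{t+1}\le13D+36E_t/\alpha^2.\tag{14}$$

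**The contraction.** Let $W_t=E_t+\alpha^3G_t/144$. By (13) and (14),

$$W_{t+1}\le(1-\alpha/4)W_t+6D/\alpha,\qquad \bar G(u_t,v_t)\le1008\,W_t/\alpha^3 .$$

By (9), $\mathbb E[6D/\alpha]\le\frac{6048}{50000}\,\alpha\,\mathbb E[W_t]\le\frac\alpha8\mathbb E[W_t]$. Hence $\mathbb E[W_{t+1}]\le(1-\alpha/8)\,\mathbb E[W_t]$.

Finally, $\frac12\|m_0\|^2=\frac{\alpha^2}2\|u_0\|^2\le F(u_0)$, so $W_0\le C_0$. Therefore

$$\mathbb E[F(u_T)]\le\mathbb E[W_T]\le C_0\exp\Big(-\frac T{16\sqrt\kappa}\Big)\le\epsilon.\qquad∎$$
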